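# A Renewal Proof of Logarithmic Regret for Transmission over an Unknown Gilbert-Elliott Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the $O(L(L+T)\ln t)$ regret bound of Wu and Krishnamachari for UCB-P, an algorithm that learns when to send aggressively over an unknown Gilbert-Elliott channel. The original argument passes through the belief-state dynamic program, the convexity of its value function and the threshold structure of its solution. We replace these by one observation: the channel restarts at every bad slot, whether or not the transmitter sees that slot. Beyond the Markov property, we use only Hoeffding's inequality. The conditions on $L$ and $T$ and the tolerance $\epsilon+\delta$ are unchanged, and the constant in the bound becomes explicit and independent of the channel.**

## I. Introduction

A transmitter on a fading link must trade rate against reliability, often without knowing the statistics of the link. Wu and Krishnamachari [1] study this problem on a two-state Markov channel. Their algorithm UCB-P treats $L$ policies of the form "wait $k$ slots after each failure" as the arms of a bandit. Their main result [1, Thm. 5.3] is that only $O(L(L+T)\ln t)$ of the first $t$ slots are spent on policies more than $\epsilon+\delta$ from optimal, where $T$ is the horizon of one play.

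In this paper, we derive that result from the renewal identity

$$\text{value}=E[\text{discounted reward before a restart}]+E[\beta^{\text{restart time}}]\cdot\text{value},$$

where $\beta$ is the discount factor. We use it three times: to compare an arbitrary policy with a waiting policy, to compare a long wait with a short one, and to compute the mean reward of a play. We need no Bellman equation, no threshold, and not even the existence of an optimal policy. The second comparison also leaves some slack, which removes the unknown gaps between arms from the bound.

We briefly review the closest work. The proof in [1] rests on the convexity and threshold theorems of Laourine and Tong [2], and Liu and Zhao [3] treat a similar problem by convexity. Guha *et al.* [4] prove that waiting policies are optimal for the average reward by linear programming duality, and express their rewards as ratios. Nayyar *et al.* [5] earlier mapped a countable family of policies to bandit arms. Tekin and Liu [6] learn from regenerative cycles and discard the slots before the first regeneration, as we do. Counting only the plays of sufficiently poor arms is called lenient regret by Merlis and Mannor [7]. Our count of such plays is the standard UCB1 argument of Auer *et al.* [8] (see also [9, Sec. 1.3]). We give it in full and claim no novelty for it.

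Section II sets up the model, Section III shows that one of the $L$ arms is nearly optimal, and Section IV proves the regret bound. Section V, which the proof does not use, examines two other readings of the statement in [1]. Section VI concludes.

## II. Model

The channel state $S_t$ is good (1) or bad (0). It is a Markov chain with $\Pr[S_{t+1}=1\mid S_t=i]=\lambda_i$. We assume that $\alpha=\lambda_1-\lambda_0$ lies in $[0,B]$ for a known $B\in(0,1)$. In each slot the transmitter takes one of two actions:

- Sending conservatively (SC) earns $R_1\ge0$ and reveals nothing.
- Sending aggressively (SA) reveals $S_t$. It earns $R_2>R_1$ if $S_t=1$ (a *success*) and $-C\le0$ if $S_t=0$ (a *failure*).

A policy chooses actions from past observations. As in [1], *state 0* is the moment just after a failure. It is the state whose value UCB-P estimates. For $0<\beta<1$, with $r_t$ the reward in slot $t$, put

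$$V^\pi=E_\pi\Big[\sum_{t\ge0}\beta^tr_t\ \Big|\ S_{-1}=0\Big],\qquad V=\sup_\pi V^\pi .$$

A randomized policy is a mixture of deterministic ones, so the supremum may be taken over deterministic policies. The probabilities $b_k=\Pr[S_k=1\mid S_{-1}=0]$ satisfy $b_0=\lambda_0$ and $b_{k+1}=\lambda_0+\alpha b_k$, so

$$b_k=\frac{\lambda_0}{1-\alpha}\,(1-\alpha^{k+1}).\tag{1}$$

Finally, let

$$U=\frac{R_2-R_1}{1-\beta},\qquad c=R_1+C,\qquad C'=U+c .$$

This $C'$ equals the constant of the same name in [1].

## III. K-Conservative Policies

In this section, we show that finitely many waiting policies suffice. The $k$-conservative policy, or *arm $k$*, repeats the following *cycle*: use SC for $k$ slots, then use SA until a failure occurs. Arm $\infty$ always uses SC. Let $V_k$ be the value of arm $k$.

Throughout the section we subtract $R_1$ from every reward, and write $W^\pi,W,W_k$ for the resulting values. Differences between values are unchanged, and $W_\infty=0$.

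For finite $k$, let $\sigma$ be the first slot $t\ge k$ with $S_t=0$. If there is none, set $\sigma=\infty$ and $\beta^\infty=0$. The first cycle of arm $k$ occupies slots $0,\dots,\sigma$. Let $G_k$ be its expected discounted reward. Since the arm and the channel then restart,

$$W_k=G_k+\theta_kW_k,\qquad \theta_k=E[\beta^{\sigma+1}]\le\beta.\tag{2}$$

**Theorem 3.1:** $W=\sup_{0\le k\le\infty}W_k$.

*Proof:* Let $g=\lambda_1R_2-(1-\lambda_1)C-R_1$. Given the channel states before slot $t$, the expected reward of SA in slot $t$ is at most $g$, with equality if $S_{t-1}=1$. If $g\le0$, then $W=0=W_\infty$. So let $g>0$.

Take a deterministic policy $\pi$ other than arm $\infty$. It observes nothing before its first SA, which therefore occurs in a fixed slot $k$. Thus $\pi$ agrees with arm $k$ in slots $0,\dots,k$. For $t>k$, the event $\{\sigma\ge t\}$ is determined by the states before slot $t$ and forces $S_{t-1}=1$. On this event, arm $k$ earns $g$ in conditional expectation in slot $t$, and $\pi$ earns at most $g$. Hence slots $0,\dots,\sigma$ contribute at most $G_k$ to $W^\pi$.

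Given $\sigma<\infty$ and $S_0,\dots,S_\sigma$, the channel restarts from the bad state. The remainder of $\pi$ is again a policy, whether or not it observed $S_\sigma$, so its value is at most $W$. By (2) and $W_k\le W$,

$$W^\pi\le G_k+\theta_kW=(1-\theta_k)W_k+\theta_kW\le(1-\beta)W_k+\beta W.$$

The outer inequality also holds for arm $\infty$, with $k=\infty$. Taking the supremum over $\pi$ gives $W\le\sup_kW_k$. The reverse inequality is trivial. ■

**Theorem 3.2:** If $0\le m<k<\infty$, then $W_k\le\max\{W_m,W_\infty\}+\beta^k\alpha^{m+1}C'$.

*Proof:* The first cycle of arm $k$ has $N=\sigma-k$ successes, so it pays $\beta^k[(1-\beta^N)U-\beta^Nc]$. With $\gamma_k=E[1-\beta^N]$, Eq. (2) becomes

$$W_k=\frac{\beta^k(\gamma_kC'-c)}{D_k},\qquad D_k=1-\beta^{k+1}(1-\gamma_k).\tag{3}$$

If $S_k=0$ then $N=0$, and the law of $N$ given $S_k=1$ does not depend on $k$. By (1), $\gamma_k$ is therefore a fixed nonnegative multiple of $1-\alpha^{k+1}$. Consequently

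$$0\le\gamma_k-\gamma_m\le\alpha^{m+1}\gamma_k\le\alpha^{m+1}D_k,\qquad 0<D_m\le D_k.$$

Now split (3) as

$$W_k=\frac{\beta^{k-m}D_m}{D_k}\,W_m+\beta^kC'\,\frac{\gamma_k-\gamma_m}{D_k}.$$

The coefficient of $W_m$ lies in $[0,1]$, and the last fraction is at most $\alpha^{m+1}$. ■

A ratio like (3) appears in [1, Eq. (18)], where it is derived from the threshold structure.

## IV. Online Learning for an Unknown Channel

In this section, we prove the regret bound. Fix $\epsilon,\delta>0$ and integers $L\ge2$, $T\ge0$ such that

$$B^{L-1}C'\le\epsilon,\qquad \frac{\beta^{T+1}R_2}{1-\beta}\le\delta.\tag{4}$$

These are exactly the conditions $L\ge K_{max}+2$ and $T\ge T_{max}$ of [1]. The algorithm uses the arms $0,\dots,L-2$ and $\infty$. Let $*$ be one of them with the largest value. Theorems 3.1 and 3.2, with $m=L-2$, give

$$V-V_*\le\beta^{L-1}\epsilon\le\beta\epsilon.\tag{5}$$

Arms are played in *periods*, whose description in [1] we make precise as follows. A finite arm is run from state 0 through slots $0,\dots,T$ (the horizon of [1, Eq. (21)]), and then until it is in state 0 again. Arm $\infty$ is run through slots $0,\dots,T$. If the run takes $\tau\ge T+1$ slots, its *A-reward* is $A=\sum_{j<\tau}\beta^jr_j$.

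At the very start, or after arm $\infty$, the system is not in state 0. A finite arm chosen at such a time is first run up to a failure. This *lead-in* belongs to the period but does not enter $A$.

**Algorithm 1** UCB-P [1]

> **Initialization:** Play each arm for one period.
>
> **After $n\ge L$ periods:** Let $n_k$ be the number of periods of arm $k$, and $\bar A_k$ their average A-reward. Play for one period an arm maximizing the index
> $$\frac{(1-\beta)\bar A_k+C}{R_2+C}+\sqrt{\frac{2\ln n}{n_k}}.$$

Call arm $k$ *poor* if $V_k<V-(\epsilon+\delta)$. The *regret* is the number of slots spent on poor arms. In [1], successes that prolong a period are exempt from this count, since they earn the largest possible reward. Accordingly, we exempt the successes outside slots $0,\dots,T$ of a period. We also give the bound with no exemption.

We use Hoeffding's inequality [10]: the average of $s$ i.i.d. variables in $[0,1]$ differs from its expectation by more than $x$ with probability at most $2e^{-2sx^2}$.

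**Theorem 4.1:** Assume (4), and let $\Delta=(1-\beta)^3\epsilon/(R_2+C)$. For every $t\ge2$, the expected regret of UCB-P in the first $t$ slots is at most

$$(T+2L)\,L\Big(2+\frac{8\ln t}{\Delta^2}\Big)=O(L(L+T)\ln t).$$

If $\lambda_1<1$ and no slot is exempt, the same bound holds with $T+2L+2/(1-\lambda_1)$ in place of $T+2L$.

*Proof:* *Poor arms have small means.* Let $\mu_k$ be the expected A-reward of arm $k$, and let $q_k=E[\beta^\tau]\le\beta^{T+1}$. At the end of a period, the value of continuing with the arm is again $V_k$. Hence

$$V_k=\mu_k+q_kV_k .$$

Since $0\le V_\infty\le V_*\le R_2/(1-\beta)$, this and (4) give $\mu_*\ge\max\{0,V_*-\delta\}$. For a poor arm $k$, (5) then gives $\mu_*-V_k\ge(1-\beta)\epsilon$. Therefore

$$\mu_*-\mu_k\ge(1-q_k)(\mu_*-V_k)\ge(1-\beta)^2\epsilon.\tag{6}$$

The normalized rewards $((1-\beta)A+C)/(R_2+C)$ lie in $[0,1]$. By (6), their means $x_k$ satisfy $x_*-x_k\ge\Delta$ for every poor arm $k$.

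*Few periods use poor arms.* The successive A-rewards of a finite arm are i.i.d. by the strong Markov property, since each is measured from a failure. Those of arm $\infty$ are constant. If an arm yields only finitely many, extend its sequence by independent copies.

Call $n\ge L$ *typical* if, for every arm $k$ and every $s\le n$, the average of the first $s$ normalized rewards of arm $k$ is within $\sqrt{2\ln n/s}$ of $x_k$. By Hoeffding's inequality, $n$ is atypical with probability at most $Ln\cdot2n^{-4}\le2n^{-2}$. So the expected number of atypical $n$ is less than 2.

Suppose that $n\le t$ is typical and a poor arm $k$ is chosen after $n$ periods. Then

$$x_*\le\text{index of }*\le\text{index of }k\le x_k+2\sqrt{2\ln n/n_k},$$

so $n_k\le8\ln t/\Delta^2$. Each choice of $k$ increases $n_k$, so this happens at most $8\ln t/\Delta^2$ times per arm. Adding the initial periods and the atypical $n$, the expected number of periods that use a poor arm and begin in the first $t$ slots is at most $L(2+8\ln t/\Delta^2)$.

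*Each period contributes few slots.* Apart from slots $0,\dots,T$, a period has at most a lead-in and a final stretch. Each lies within one cycle, so it consists of one run of successes and at most $L-1$ other slots. Thus a period contributes at most $T+2L$ slots to the regret, which proves the first claim. Given the history before the period, each of the two runs has expected length at most $1/(1-\lambda_1)$, which proves the second. ■

## V. Other Readings of the Statement

The wording of [1] admits two other readings. In this section, we show that neither is true under (4) alone, and that our proof adapts to each when $T$ is larger.

Both counterexamples use

$$\lambda_0=\tfrac14,\quad \lambda_1=\beta=B=\tfrac12,\quad R_1=1,\quad R_2=2,\quad C=20,\quad \epsilon=\delta=T=1,\quad L=10.$$

These values satisfy (4). Every SA loses at least 10 in conditional expectation compared with SC, so arm $\infty$ is optimal. Periods have bounded conditional expected length, so their number grows linearly with $t$.

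### A. Cutting the A-Reward at Slot T

Suppose that $A$ sums only slots $0,\dots,T$. In the example, arms $2,\dots,8,\infty$ then always return $3/2$, so their counts differ by at most one. Arms 0 and 1 have smaller means, so they get $O(\ln t)$ periods in expectation by the count in Section IV. But arm 2 is poor, because $V-V_2\ge10/4$. The regret is therefore linear.

Theorem 4.1 does hold for this variant if $T\ge L-2$, as in the simulations of [1]. To see this, subtract $R_1$ from all rewards. The mean A-reward becomes $J_k=W_k-\beta^{T+1}Y_k$, where $Y_k\le U$ is the expected value of continuing from slot $T+1$. Thus $J=\max_kJ_k\ge\max\{0,W_*-\delta\}$.

After waiting $j\le k$ slots, a finite arm $k$ has value $\beta^{-j}W_k$. When it is about to use SA, its value is a weighted average of $U$ and $\beta W_k-c\le U$. The weight on $U$ is proportional to the probability that the channel is good. Since $\lambda_1\ge b_k$,

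$$\text{the value of arm }k\text{ after a success is at least }\beta^{-k}W_k.\tag{7}$$

Hence $Y_k\ge\min\{0,\beta^{-k}W_k\}$. As $k\le T$, it follows that $J_k\le aW_k$, with $a=1$ if $W_k\ge0$ and $a=1-\beta$ otherwise. This also holds for $k=\infty$. So a poor arm satisfies

$$J-J_k\ge a(J-W_k)\ge(1-\beta)^2\epsilon.$$

This replaces (6), and the rest of the proof applies with an arm attaining $J$ in place of $*$.

### B. Starting States Other than State 0

In [1], an approximately optimal arm is defined with reference to all initial beliefs, and beliefs correspond to the states of the arm. Under (4) alone, UCB-P does not give this guarantee. In the example, every finite arm loses at least 10 from a state in which it uses SA. Yet finite arms get a linear number of periods. For the cut A-reward this was shown above. For the full A-reward it holds because $\mu_8\ge2-2^{-7}-40\cdot2^{-8}>3/2=\mu_\infty$.

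Suppose instead that $T\ge T_{max}+L-2$. By the first inequality in (5), the proof of Theorem 4.1 applies with $\epsilon$, $\delta$ and $\Delta$ all multiplied by $\beta^{L-2}$. Any arm not counted in that bound has $V-V_k\le\beta^{L-2}(\epsilon+\delta)$.

After waiting $j\le\min\{k,L-2\}$ slots, such an arm loses at most $\beta^{-j}(V-V_k)$, since any policy can be prefixed by $j$ slots of SC. After a success, a finite arm loses at most $\beta(V-V_k)$ if $g>0$, by the comparison in Theorem 3.1. If $g\le0$, it loses at most $\beta^{-k}(V-V_k)$, by (7). So the arm is within $\epsilon+\delta$ of optimal in all these states.

## VI. Conclusion

This paper derives the logarithmic regret of UCB-P by restarting the channel at a bad slot. That one step shows that waiting policies suffice, that long waits can be dropped, and that poor arms have a uniformly smaller mean A-reward. The standard UCB1 count then completes the proof. We have not optimized the dependence of the constant on $1-\beta$, and the bound $B$ on $\alpha$ is still assumed known.
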